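# A square-root law for the number of inputs that keep multiple control barrier functions compatible under polytopic input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based verification shows that several control barrier functions (CBFs) are compatible by assigning one constant input to each cube of states. With $n$ states and robustness level $\eta$, it may use on the order of $\eta^{-n}$ inputs. We ask how many input values are needed when the class $\mathcal K$ functions may be rechosen. We assume a compact safe set, Lipschitz dynamics and $N$ barriers with Lipschitz gradients. For a polytopic input set in $\mathbb R^m$, we prove that $O(\eta^{-n/2})$ values suffice. If the barriers also admit a uniformly inward direction at every boundary point, the worst-case number is of exact order $\eta^{-\min\{(n-1)/2,\,m,\,N-1\}}$. The same values keep the safe set invariant under sample-and-hold feedback. For transversal barriers we determine the exact exponent for polytopes and for the Euclidean ball, where it can exceed $(n-1)/2$.

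## I. Introduction

Control barrier functions turn state constraints into affine inequalities on the input, which a quadratic program can enforce online [2]. Each state constraint contributes one inequality. The resulting controller is defined only where these inequalities have a common solution within the actuator limits, that is, where the CBFs are compatible.

Compatibility has been characterized for particular system classes [3], [5], and it can be certified by sum-of-squares programming for polynomial data [4]. In [6], it is propagated from finitely many states to their convex hull under concavity assumptions. For general Lipschitz data, Tan and Dimarogonas [1] cover the safe set with cubes, compute an input of largest margin at each center, and refine until that input works on the whole cube. A related discrete-time scheme appears in [7].

A successful run of the method in [1] proves more than compatibility: the CBFs remain compatible when the input set is replaced by the finite list of computed inputs. How short can such a list be? For fixed Lipschitz constants of the CBF conditions, gridding the states gives $O(\eta^{-n})$ entries. Gridding only near the boundary of a fixed safe set, as suggested in [1, Sec. IV-A], leads to $O(\eta^{-(n-1)})$. Gridding the inputs gives $O(\eta^{-m})$.

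Closest to this question is [8], which learns a small control codebook for invariance and then certifies it. Invariance entropy [9] also counts controls, but it measures their growth with the time horizon. Finite adaptability in robust optimization [10] prepares finitely many decisions, and the recent rates in [11] involve the full dimension of the uncertain parameter. For a single barrier, the vertices of a polytopic input set suffice, and the approximation theorems of [12], [13] give $O(\eta^{-(m-1)/2})$ values for any convex body. We know of no sharp bound for multiple barriers.

In this paper we use the fact that the barrier gradients govern both the geometry of the corners of the safe set and the precision required of the input there. A corner state that needs a precise input excludes a proportionally large volume from the other corner states. Under Assumption 1 below, and with the class $\mathcal K$ functions free, we show that:

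1. for polytopic input sets, the square root of the worst-case size of the boundary grid is enough;
2. together with the elementary bound $\eta^{-\min\{m,N-1\}}$, this is optimal for all $n\ge2$, $m$ and $N$ among barriers with uniformly inward directions;
3. for transversal barriers the exponent is $\min\{\lfloor (n-1)/2\rfloor,m,N-1\}$ for polytopes, and it is given by (10) for the Euclidean ball.

## II. Preliminaries

*Notation:* $|\cdot|$ is the Euclidean or induced norm. A set is $r$-separated if its distinct points are at distance at least $r$. The faces of a polytope include its vertices and the polytope itself. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and small constants $c>0$, depend only on $n,m,N,L,\mathbb U$ unless stated otherwise.

Consider the system and the nonempty safe set

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad n\ge2,\quad u\in\mathbb U\subset\mathbb R^m, \tag{1}$$

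$$\mathcal C=\{x: h_i(x)\ge0,\ i=1,\dots,N\}. \tag{2}$$

Write $\dot h_i(x,u)=\nabla h_i(x)^\top(f(x)+g(x)u)$. An index $i$ is *active* at $x$ if $h_i(x)=0$.

**Assumption 1.** The set $\mathbb U$ is compact and convex with nonempty interior, and $\mathcal C\subset\{|x|\le L\}$. On $\{|x|\le L+1\}$, the maps $f$, $g$ and $\nabla h_i$ are bounded by $L$ and $L$-Lipschitz.

Fix a constant $\Lambda\ge1$ that bounds $|f+gu|$ and $|\dot h_i|$ on this ball for $u\in\mathbb U$. Let it also bound the Lipschitz constants of $\dot h_i$ in $x$ and in $u$, and those of $\nabla h_i^\top g$.

The following is the notion of [1], with the input set made explicit.

**Definition 1.** The $h_i$ are *robustly compatible over* $\mathbb F\subseteq\mathbb U$ *with level* $\eta$ if there are an open set $\mathcal D\supseteq\mathcal C$ and locally Lipschitz extended class $\mathcal K$ functions $\alpha_i$ such that every $x\in\mathcal D$ admits one $u\in\mathbb F$ with $\dot h_i(x,u)+\alpha_i(h_i(x))\ge\eta$ for all $i$. For $\eta=0$ they are *compatible over* $\mathbb F$.

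**Problem.** Suppose that the $h_i$ are robustly compatible over $\mathbb U$ with level $\eta\in(0,1]$. Let $K^\star$ be the least size of a set over which they are compatible. How large can $K^\star$ be?

The hypothesis implies the boundary condition

$$\forall x\in\mathcal C\ \ \exists u\in\mathbb U:\quad \dot h_i(x,u)\ge\eta\ \text{ for all active } i, \tag{3}$$

and our upper bounds use only (3). Likewise, compatibility over $\mathbb F$ implies

$$\forall x\in\mathcal C\ \ \exists u\in\mathbb F:\quad \dot h_i(x,u)\ge0\ \text{ for all active } i, \tag{4}$$

and our lower bounds use only (4). They therefore apply to every $\mathbb F$-valued controller that keeps $\mathcal C$ invariant and holds its first value for a positive time.

**Definition 2.** The barriers have *opening* $\sigma\in(0,1]$ if every $x\in\mathcal C$ admits a vector $v$ with $|v|\le1$ and $\nabla h_i(x)^\top v\ge\sigma$ for all active $i$. They are *transversal* if the active gradients are linearly independent at every $x\in\mathcal C$.

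Condition (3) gives opening $\eta/\Lambda$. The best opening depends only on the barriers, so for a fixed family it is a constant independent of $\eta$.

## III. Proposed solutions

### A. Reduction to finitely many boundary states

Assume (3) and opening $\sigma$. Choose $a\in(0,\eta^2]$ so that every $x\in\mathcal C$ admits $u\in\mathbb U$ and $|v|\le1$ with

$$\dot h_i(x,u)\ge\eta/2,\qquad \nabla h_i(x)^\top v\ge\sigma/2\qquad\text{whenever } h_i(x)\le a. \tag{5}$$

Such an $a$ exists. Otherwise there are counterexamples $x_k\to x$ with $a_k\to0$. For large $k$, every index with $h_i(x_k)\le a_k$ is active at $x$, so the input and direction belonging to $x$ work at $x_k$.

For nonempty $I\subseteq\{1,\dots,N\}$, define

$$Z_I=\{x\in\mathcal C: h_i(x)\le a\ \ \forall i\in I\},\qquad \mu_I(x,u)=\min_{i\in I}\dot h_i(x,u).$$

Let $r=\eta/(16\Lambda)$, and let $X_I$ be a maximal $r$-separated subset of $Z_I$. An input $u$ *serves* $(I,x)$ if $\mu_I(x,u)\ge\eta/4$. A nonempty finite set $\mathbb F\subset\mathbb U$ is *sufficient* if each pair $(I,x)$ with $x\in X_I$ is served by one of its elements.

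**Proposition 1.** *Let $\mathbb F$ be sufficient. Then the $h_i$ are robustly compatible over $\mathbb F$ with level $\eta/8$ and $\alpha_i(s)=2\Lambda s/a$. Moreover, an $\mathbb F$-valued sample-and-hold feedback with any period $\tau\le a/(16\Lambda^2)$ renders $\mathcal C$ forward invariant.*

*Proof.* For $x\in\mathcal C$, let $I=\{i:h_i(x)\le a\}$. Choose $x'\in X_I$ within distance $r$ of $x$, and choose $u\in\mathbb F$ serving $(I,x')$. If $I$ is empty, choose any $u\in\mathbb F$.

For $i\in I$ we have $\dot h_i(x,u)\ge3\eta/16$. For $i\notin I$ we have $\dot h_i+\alpha_i(h_i)\ge\Lambda$. Hence the continuous function $\max_{u\in\mathbb F}\min_i(\dot h_i+\alpha_i(h_i))$ exceeds $\eta/8$ on $\mathcal C$, and so on an open neighborhood.

While $u$ is held for time $\tau$, the state moves by at most $\Lambda\tau\le r$. Thus $\dot h_i\ge\eta/8$ throughout for $i\in I$. Every other $h_i$ decreases by at most $\Lambda\tau<a$. ∎

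A sufficient set exists by (5). In particular, (3) implies robust compatibility over $\mathbb U$ with level $\eta/8$.

We also need a classical fact about basic solutions; compare [14].

**Proposition 2.** *The minimum of $k$ affine functions attains its maximum over a compact convex set on a face of dimension at most $k-1$.*

*Proof.* Take an extreme point of the set of maximizers. It lies in the relative interior of some face. If that face has dimension at least $k$, it has a nonzero direction along which all $k$ slopes agree. A nonzero common slope contradicts optimality, and a zero slope contradicts extremality. ∎

### B. Proposed selection algorithm

Let $H_I(x)$ be the matrix with rows $\nabla h_i(x)^\top$, $i\in I$. Denote its singular values, padded with zeros, by $s_1,\dots,s_n$, and put

$$V_I(x)=\prod_{k=1}^n\Big(1+\frac{s_k}{\eta}\Big).$$

We show that states with large $V_I$ are rare, and that states with small $V_I$ are easy to serve. The first statement adapts the normal-tube argument for sets of positive reach [15].

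**Proposition 3.** *For every $I$, $\ \sum_{x\in X_I}V_I(x)\lesssim\eta^{-n}$.*

*Proof.* For distinct $x,x'\in X_I$ and $i\in I$,

$$|h_i(x')-h_i(x)|\le a\le\eta^2\le256\Lambda^2|x'-x|^2.$$

Taylor's formula therefore gives

$$|H_I(x)(x'-x)|\le M|x'-x|^2,\qquad M=\sqrt N\,(L/2+256\Lambda^2). \tag{6}$$

Attach to $x$ the possibly degenerate ellipsoid

$$E_x=\{x+H_I(x)^\top\xi/(4M):|\xi|\le1\}.$$

Let $y\in E_x$ and $y'\in E_{x'}$. Applying (6) at both points gives $(x'-x)^\top(y'-y)\ge\frac12|x'-x|^2$, so $|y'-y|\ge r/2$.

The open $r/4$-neighborhoods of these ellipsoids are thus disjoint, and they lie in a ball of radius $O(1)$. The neighborhood of $E_x$ has volume $\gtrsim\prod_k(s_k+\eta)=\eta^nV_I(x)$. Summing the volumes proves the claim. ∎

**Proposition 4.** *Let $\mathbb U$ be a polytope and $x\in Z_I$. There is a face of $\mathbb U$ on which a uniformly random point serves $(I,x)$ with probability $\gtrsim\sigma/(\eta V_I(x))$.*

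*Proof.* Write $H=H_I(x)$, $A=Hg(x)$ and $\delta=\eta/(4m+4)$. Let $(u_0,\lambda)$ be a saddle point of $\lambda^\top H(f(x)+g(x)u)$, where $u$ maximizes over $\mathbb U$ and $\lambda$ minimizes over probability vectors. By (5), $\mu_I(x,u_0)\ge\eta/2$. The point $u_0$ belongs to the face $P_0$ of $\mathbb U$ on which $\lambda^\top Au$ is maximal.

We first bound the size of $AP_0$. Let $Y$ be a maximal $\delta$-separated subset of it, and take $v$ from (5). The value $\lambda^\top y$ is constant on $Y$, while $\lambda^\top Hv\ge\sigma/2$ and $|\lambda|\le1$. Hence the points

$$y+tHv,\qquad y\in Y,\quad t\in(2\delta/\sigma)\mathbb Z\cap[0,1],$$

are distinct and $\delta$-separated. There are at least $|Y|\sigma/(2\delta)$ of them. They lie in the image under $H$ of a ball of radius $O(1)$. This ellipsoid has semi-axes $O(s_k)$, so it contains $O(V_I(x))$ such points. Consequently

$$|Y|\lesssim\eta V_I(x)/\sigma. \tag{7}$$

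Next we descend through the faces of $P_0$. Given a face $P_k$ and $u_k\in P_k$, let

$$G_k=\{u\in\operatorname{aff}P_k:|A(u-u_k)|\le\delta\}.$$

If $G_k\not\subseteq P_k$, then by convexity $G_k$ contains a point $u_{k+1}$ of a proper face $P_{k+1}$ of $P_k$. After at most $m$ steps we reach $G_k\subseteq P_k$. Every $u\in G_k$ then satisfies $\mu_I(x,u)\ge\eta/2-(m+1)\delta=\eta/4$.

The set $AP_k\subseteq AP_0$ is covered by $|Y|$ balls of radius $\delta$. Therefore $P_k$ is covered by $|Y|$ translates of $2(G_k-u_k)$. It follows that $G_k$ occupies a fraction at least $2^{-m}/|Y|$ of $P_k$, and (7) completes the proof. ∎

The algorithm draws inputs at random and then repairs the remaining states, as in the alteration method [16].

> **Algorithm 1: InputSelection**
>
> **Require:** $\eta$, $\sigma$ and the sets $X_I$.
>
> 1. Set $S=\lceil\sigma^{-1/2}\eta^{-(n-1)/2}\rceil$.
> 2. Initialize $\mathbb F$ with $S$ independent uniform points from each face of $\mathbb U$.
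> 3. For each $I$ and each $x\in X_I$: if no element of $\mathbb F$ serves $(I,x)$, solve the linear program $\max_{u\in\mathbb U}\mu_I(x,u)$ and add a maximizer to $\mathbb F$.
> 4. Return $\mathbb F$.

In what follows, let

$$J=\min\{\lfloor(n-1)/2\rfloor,\ m,\ N-1\}.$$

**Theorem 1.** *Let Assumption 1 hold with $\mathbb U$ a polytope. Let the $h_i$ have opening $\sigma$ and be robustly compatible over $\mathbb U$ with level $\eta\in(0,1]$.*

1. *Algorithm 1 always returns a sufficient set. Its expected size and the expected number of linear programs solved are $O(\sigma^{-1/2}\eta^{-(n-1)/2})$.*
2. *There is a sufficient set $\mathbb F$ with*
$$K^\star\le|\mathbb F|\lesssim\min\big\{\sigma^{-1/2}\eta^{-(n-1)/2},\ \eta^{-\min\{m,N-1\}}\big\}.$$
*In particular, $K^\star\lesssim\eta^{-n/2}$ with no hypothesis on the opening.*
3. *If the barriers are transversal, there is a sufficient set of size $O(\eta^{-J})$, with a constant that also depends on the barriers.*

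*Proof.* The output is sufficient by (5) and Step 3. Let $\pi$ be the probability in Proposition 4. The samples leave $(I,x)$ unserved with probability at most

$$(1-\pi)^S\le\frac1{S\pi}\lesssim\frac{\eta V_I(x)}{\sigma S}.$$

By Proposition 3, the expected number of unserved pairs is $O(\eta^{1-n}/(\sigma S))=O(S)$. Step 2 contributes $O(S)$ inputs. This proves 1).

By Proposition 2, $r$-nets of the faces of $\mathbb U$ of dimension at most $|I|-1$ serve all pairs $(I,x)$. These nets have $O(\eta^{-\min\{m,|I|-1\}})$ points. Together with 1) and Proposition 1, this proves the displayed bound. The last claim of 2) follows by taking $\sigma=\eta/\Lambda$.

For 3), we may assume that $\eta$ is small. Cover $\mathcal C$ by finitely many bi-Lipschitz charts, in each of which every $h_i$ is either a coordinate or bounded below by a positive constant. Since $a\le\eta^2$, the set $Z_I$ is empty for $|I|>n$, and otherwise

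$$Z_I\text{ is covered by }O(\varrho^{-(n-|I|)})\text{ balls of radius }\varrho,\qquad r\le\varrho\le1. \tag{8}$$

For each $I$, use either one input per point of $X_I$ or the nets above, whichever is smaller. The resulting exponent is $\min\{n-|I|,|I|-1,m\}\le J$. ∎

Since $V_I\gtrsim\sigma/\eta$ by (5), Proposition 3 bounds the size of the boundary grid by $O(\sigma^{-1}\eta^{-(n-1)})$. The bound in 1) is the square root of this quantity.

### C. Matching lower bounds

**Theorem 2.** *Fix $n\ge2$, $N$, and a compact convex $\mathbb U\subset\mathbb R^m$ with nonempty interior. There are $L,c>0$ such that, for every $\eta\le c$, each of the following is attained by an instance that satisfies Assumption 1 and is robustly compatible with level $\eta$.*

1. *The barriers are transversal and independent of $\eta$, and $K^\star\gtrsim\eta^{-J}$.*
2. *The barriers have opening $c$, and $K^\star\gtrsim\eta^{-\min\{(n-1)/2,\,m,\,N-1\}}$.*
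3. *Provided $m,N>\lceil n/2\rceil$, the barriers have any prescribed opening $\sigma\in[\eta,c]$, and $K^\star\gtrsim\sigma^{-1/2}\eta^{-(n-1)/2}$.*

*In 2) and 3), the barriers may depend on $\eta$.*

*Proof.* After an affine change of input, assume $[-1,1]^m\subseteq\mathbb U$. Unused barriers are set equal to $1$, and unused inputs have no effect. It is enough to obtain (3) with margin $\gtrsim\eta$, and opening $\gtrsim\sigma$, where $\sigma=1$ in 1) and 2). Proposition 1 and a common rescaling of the parameters then give the statement.

*Common construction.* Write $x=(z,w)\in\mathbb R^l\times\mathbb R^{n-l}$ and $u'=(u_1,\dots,u_l)$. Below we specify a $w$-subsystem, driven by the remaining inputs, with one or two barriers $\phi(w)$. It has a bounded safe set, boundary margin $\gtrsim\eta$ and opening $\gtrsim\sigma$. At each of its safe states, some input makes every $\dot\phi$ nonnegative.

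The full system has the barriers $z_1,\dots,z_l$ and $\phi(w)-\mathbf 1^\top z$, and

$$\dot z=u'-\beta(w),$$

where the entries of $\beta$ have modulus at most $1/2$ on the safe set.

At $z=0$, take $\dot z=c\eta\mathbf 1$ together with the inward input of the subsystem. If some $z_k>0$, change the $k$th entry of $\dot z$ to $-lc\eta$, so that $-\mathbf 1^\top\dot z=c\eta$, and keep every $\dot\phi\ge0$. This gives margin $\gtrsim\eta$. The same $z$-directions with $\sigma$ in place of $\eta$, combined at $z=0$ with the inward direction of the subsystem, give opening $\gtrsim\sigma$.

*Part 1).* Take $l=J$, $\phi=1-|w|^2$, $\dot w=-\eta w$ and $\beta=(w_1,\dots,w_l)/2$. The active gradients could be dependent only at $z=0$, $w=0$, where the last barrier is inactive. So the barriers are transversal.

At $z=0$, $|w|=1$, condition (4) requires $\dot z\ge0$ and $\mathbf 1^\top\dot z\le2\eta$. Hence $|u'-\beta(w)|\le2\eta$. Since $l<n-l$, the map $\beta$ sends the unit sphere onto a ball of radius $1/2$ in $\mathbb R^l$. Thus $|\mathbb F|\gtrsim\eta^{-l}$.

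*Parts 2) and 3).* Part 1) already proves 2) unless $n$ is even and $m,N-1\ge n/2$. In that case, and for 3), take $l=\lfloor(n-1)/2\rfloor$.

On a solid torus in $\mathbb R^{n-l}$ use the coordinates

$$w=\big((4+y_1)\cos\psi,\ (4+y_1)\sin\psi,\ y_2,\dots,y_{n-l-1}\big),\qquad|y|<3.$$

For a parameter $\theta$ with $1/\theta\in\mathbb N$ and a function $\beta_0$ with $|\beta_0|\le1/2$, set

$$\phi_\pm=\zeta(y)\pm\theta^2\sin(\psi/\theta),\qquad\dot\psi=u_{l+1}-\beta_0(w).$$

Outside $|y|\le2$, use cutoffs that make the sine term and the dynamics vanish, and keep $\zeta$ negative and eventually constant. This adds no safe states, because $\phi_++\phi_-=2\zeta$.

For 2), take $\zeta=1-|y|^2$ and $\dot y=-\eta y$. Here $\theta$ will be small, so $|y|\ge1/2$ on the boundary. Radial motion with $\dot\psi=0$ gives the required margin and opening.

For 3), choose odd multiples $\rho_1\in[1/4,1/2]$ and $\rho_2\in[1,3/2]$ of $\pi\sigma$. Put $\zeta=\sigma^2\cos(|y|/\sigma)$ for $\rho_1\le|y|\le\rho_2$, and $\zeta=-\sigma^2$ elsewhere. Let $\dot y=(\eta/\sigma)u_{l+2}\,y$. Dividing $\theta$ by $4$ if necessary, assume $\theta\le\sigma/2$ or $\theta\ge2\sigma$. On the boundary $\zeta=\theta^2|\sin(\psi/\theta)|$, and there are two cases.

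- If $\zeta\le\sigma^2/4$, the radial derivative of $\zeta$ has modulus at least $\sigma/2$. Take $\dot\psi=0$ and $u_{l+2}=\pm1$.
- Otherwise $\theta\ge2\sigma$, only one of $\phi_\pm$ is active, and $|\sin(\psi/\theta)|\le1/4$. Thus $|\partial_\psi\phi_\pm|\ge\sigma$. Take $u_{l+2}=0$ and $\dot\psi=\pm1/2$.

With the appropriate sign, both cases give margin $\gtrsim\eta$ and opening $\gtrsim\sigma$. In both parts the barrier gradients have Lipschitz constant $O(1)$.

Consider the corners $z=0$, $\zeta(y)=0$, $\psi\in\pi\theta\mathbb Z$. There $\dot\zeta=O(\eta)$ for every input, and (4) requires $\dot z\ge0$ and $\mathbf 1^\top\dot z+\theta|\dot\psi|\le\dot\zeta$. Hence

$$u'=\beta(w)+O(\eta),\qquad u_{l+1}=\beta_0(w)+O(\eta/\theta). \tag{9}$$

Let $\rho=|y|$, and let $\omega$ consist of the first $n-l-2$ coordinates of $y/\rho$. Call a corner a *test state* if $\psi\in[0,1]$, $\rho\in[1/2,1]$ and $\omega\in\eta\mathbb Z^{n-l-2}$. The possible radii are $\sigma$-separated, and there are $\gtrsim\eta^{-(n-l-2)}/(\theta\sigma)$ test states.

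We define $(\beta,\beta_0)$ for these ranges of $\psi$ and $\rho$, and extend it with Lipschitz constant $O(1)$ and entries in $[-1/2,1/2]$.

- If $n=2l+2$, take $\theta\asymp\sqrt{\eta/\sigma}$, $\beta=\omega/4$ and $\beta_0=(\psi+\theta\rho)/4$. Distinct pairs $(\psi,\rho)$ give values of $\beta_0$ that differ by $\gtrsim\theta\sigma\asymp\eta/\theta$.
- If $n=2l+1$, take $\theta\asymp\eta/\sqrt\sigma$, $\beta=(\omega,\ \psi+\eta\rho/\sigma)/4$ and $\beta_0=\rho/4$. Given $u$, (9) determines $\rho$ within $O(\sqrt\sigma)$, and hence $\psi$ within $O(\theta)$. For each of these $O(1)$ values of $\psi$, it then determines $\rho$ within $O(\sigma)$.

In either case, one input satisfies (9) at only $O(1)$ test states. The number of test states is $\gtrsim\sigma^{-1/2}\eta^{-(n-1)/2}$, which completes the proof. ∎

## IV. Discussions

### A. Computational concerns

Algorithm 1 economizes on stored inputs and linear programs. It still visits every point of the boundary grid, and its constants involve the number of faces of $\mathbb U$ and the number of index sets.

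The smaller input set is paid for with steeper class $\mathcal K$ functions. If the original ones satisfy $\alpha_i(\eta^2)\le\eta/2$, then (5) holds with $a=\eta^2$ and $\sigma=\eta/\Lambda$. For fixed barriers and small $\eta$, it also holds with $a=\eta^2$ and constant $\sigma$. Proposition 1 then gives a gain of order $\eta^{-2}$ and a sampling period of order $\eta^2$. We do not claim that these two orders are optimal.

### B. Norm-bounded inputs

Theorem 1 relies on $\mathbb U$ having finitely many faces, and the answer changes for the Euclidean ball. Put $e(p,q)=q\min\{\frac12,\frac p{p+q}\}$ for $p,q\ge1$, and $e(p,q)=0$ otherwise. Define

$$E=\max_{0\le j\le J}\big\{j+e(n-1-2j,\ m-1-j)\big\}. \tag{10}$$

**Theorem 3.** *Let Assumption 1 hold with $\mathbb U$ the unit ball. If the barriers are transversal and robustly compatible with level $\eta\in(0,1]$, there is a sufficient set of size $O(\eta^{-E})$, with a constant that also depends on the barriers. For some $L$ and some fixed transversal barriers, there are such systems with $K^\star\gtrsim\eta^{-E}$ for all small $\eta$.*

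*Proof of the upper bound.* We may assume that $\eta$ is small. Fix $I$ with $|I|=j+1\le n$, and put $s=n-1-j$.

If $j\ge\min\{s,m\}$, then (8) or an $r$-net of $\mathbb U$ gives the exponent $\min\{s,m\}\le J\le E$. Otherwise $j\le J$, $p=s-j\ge1$ and $q=m-1-j\ge0$. Set

$$\epsilon=\sqrt{\eta/(2\Lambda)}\ \text{ if } q\le p,\qquad\epsilon=\eta^{p/(p+q)}\ \text{ if } q>p.$$

It suffices to serve all of $Z_I$ with $O(\eta^{-j}\epsilon^{-q})$ inputs.

Write $A=H_Ig$ and $b=H_If$. For $x\in Z_I$, let $u^\star$ maximize $\mu_I(x,\cdot)$, and define

$$\ell(u)=\mu_I(x,u^\star)-\mu_I(x,u),\qquad G=\{u\in\mathbb U:\ell(u)\le\eta/8\}.$$

*Case a: $G$ contains a point of squared norm at most $1-\epsilon^2/4$.* This always holds when $q\le p$, because $(1-\eta/(8\Lambda))u^\star\in G$.

Project that point onto $(\ker A(x))^\perp$. Adding any vector of $\ker A(x)$ of norm at most $\epsilon/2$ gives a point of $G$. So $G$ contains a $q$-dimensional disc of radius $\epsilon/2$. By the Cauchy–Binet formula, the projection of this disc onto some $q$ coordinates contains a ball of radius $\gtrsim\epsilon$, and hence a point of $c\epsilon\mathbb Z^q$.

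Thus $G$ meets one of $O(\epsilon^{-q})$ fixed slices of $\mathbb U$, each a point or a ball of dimension $j+1$. By Proposition 2, $r$-nets of their boundary spheres, together with the one-point slices, serve $(I,x)$. These contain $O(\eta^{-j}\epsilon^{-q})$ points in total.

*Case b: no such point exists.* Then $q>p$, and the parallelogram law gives $\operatorname{diam}G\le\epsilon$. For $u\in\mathbb U\setminus G$ we have $\ell(u)>\eta/8$, and convexity gives $\ell(u)\ge\eta|u-u^\star|/(8\epsilon)$. Therefore

$$\ell(u)>\frac\eta{16}\Big(1+\frac{|u-u^\star|}\epsilon\Big). \tag{11}$$

By (8), $x$ lies within distance $r/\epsilon$ of one of $O((\epsilon/\eta)^s)$ fixed points $x_0\in Z_I$. The vector

$$d=A(x)u^\star+b(x)-A(x_0)u^\star-b(x_0)$$

has entries $O(\eta/\epsilon)$. Round $d-d_1\mathbf 1$ to the nearest $\bar d\in(\eta/16)\mathbb Z^{j+1}$. Its first entry is zero, so there are $O(\epsilon^{-j})$ possibilities.

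For each pair $(x_0,\bar d)$, store a maximizer $\bar u$ over $\mathbb U$ of $\bar\mu(u)=\min_i(A(x_0)u+b(x_0)+\bar d)_i$. We have

$$|\mu_I(x,u)-\bar\mu(u)-d_1|\le\frac\eta{32}+\frac{\eta|u-u^\star|}{16\epsilon}.$$

Applying this at $u^\star$ and at $\bar u$ shows that $\bar u$ violates (11). Hence $\bar u\in G$, and it serves $(I,x)$. The number of stored inputs is $O((\epsilon/\eta)^s\epsilon^{-j})=O(\eta^{-j}\epsilon^{-q})$. ∎

*Proof of the lower bound.* Let $j$ attain (10), with $p=n-1-2j$ and $q=m-1-j$. By part 1) of Theorem 2, we may assume $p,q\ge1$. Put $\epsilon=\eta^{\min\{1/2,\,p/(p+q)\}}$ and $\kappa=\eta/\epsilon^2\le1$.

We first construct a map $\nu$ from $[0,1/n]^p$ to the unit sphere of $\mathbb R^{q+1}$, with Lipschitz constant $O(1/\kappa)$, whose image contains $\gtrsim\epsilon^{-q}$ points that are $\epsilon$-separated. If $q\le p$, a chart of the sphere suffices.

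If $q>p$, let $R=1/\epsilon$. For side lengths $\ell_2\le R\le\ell_1$, the folding map

$$(t_1,t_2)\mapsto\big(\operatorname{dist}(4t_1,2R\mathbb Z),\ t_2-\ell_2+2\ell_2t_1/R\big)$$

is $O(1)$-Lipschitz. Its image of $[0,\ell_1]\times[0,\ell_2]$ contains $[0,R]\times[0,\ell_1\ell_2/R]$. Indeed, to reach $(y_1,y_2)$, choose $2t_1\in y_1/2+R\mathbb Z$ with $2\ell_2t_1/R\in[y_2,y_2+\ell_2]$.

Start from the box $[0,R^{q/p}]^p\times[0,1]^{q-p}$, which has volume $R^q$. While it is not a cube, fold a side longer than $R$ against a side shorter than $R$, and project onto the new box. After at most $q$ steps we have an $O(1)$-Lipschitz map onto $[0,R]^q$. Its restriction to $[0,R^{q/p}]^p\times\{0\}$ has $O(1)$-dense image. Rescaling and composing with a chart gives $\nu$, because $R^{q/p-1}=1/\kappa$.

Now use the barriers and the map $\beta$ from part 1) of Theorem 2, with $l=j$. Write $u=(u',u'')\in\mathbb R^j\times\mathbb R^{q+1}$ and $\chi=\sqrt{1-|\beta|^2}$. Evaluate $\nu$ at the projection of $(w_{j+1},\dots,w_{j+p})$ onto its domain. For $|w|\le1$, set

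$$\dot z=u'-\beta,\qquad\dot w=-\big(\eta+\kappa(\nu^\top u''-\chi)\big)w,$$

and extend these fields with Lipschitz constant $O(1)$. Choose $\dot z$ as in the common construction and $u''=\sqrt{1-|u'|^2}\,\nu$. For small $c$ the bracket is at least $\eta/2$, so the boundary margin is $\gtrsim\eta$.

Consider states with $z=0$, $|w|=1$ and $(w_1,\dots,w_{j+p})\in[0,1/n]^{j+p}$. All values in this cube occur, because $n-j=j+p+1$. Condition (4) requires $u'\ge\beta\ge0$, so $|u''|\le\chi$. The last barrier then forces $|u'-\beta|\le2\eta$ and $\nu^\top u''\ge\chi-\epsilon^2$, whence $|u''-\chi\nu|^2\le2\epsilon^2$.

Let $\beta$ range over a grid of spacing $\eta$, and let $\nu$ range over the separated set. This gives $\gtrsim\eta^{-j}\epsilon^{-q}=\eta^{-E}$ states, and each input is admissible at $O(1)$ of them. Rescaling $\eta$ by a constant finishes the proof. ∎

### C. General convex input sets

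For an arbitrary convex body there is a bound that does not involve $n$. Its proof pairs primal and dual volumes, an idea used for Macbeath regions in [17].

**Proposition 5.** *Under Assumption 1 and (3) with $\eta\in(0,1]$, if $N\le m$, there is a sufficient set of size $O(\eta^{-(m+N-2)/2})$.*

*Proof.* Place the origin in the interior of $\mathbb U$ and let $\epsilon=c\eta$. By [18], $\mathbb U$ has a self-concordant barrier $\Psi_0$ with $\nabla\Psi_0(u)^\top(u'-u)\le O(m)$ for all interior $u$ and all $u'\in\mathbb U$.

The function $\Psi=\Psi_0+|u|^2/(2\epsilon)$ is also self-concordant. Let $\|\cdot\|_u$ be the norm defined by $\nabla^2\Psi(u)$, and let $B(u,t)$ be its ball of radius $t$ about $u$. For $t<1$, this ball lies in the interior of $\mathbb U$, and the norms at its points differ from $\|\cdot\|_u$ by a factor of at most $(1-t)^{-1}$ [18].

Set $t=1/(4\sqrt m)$, and take a maximal disjoint family of balls $B_k=B(u_k,t)$ with centers on $(1-\epsilon)\partial\mathbb U$. If $u\in B_k$, both $2u-u_k$ and $2u_k-u$ lie in $\mathbb U$. So the gauge of $u$ lies in $[1-2\epsilon,1-\epsilon/2]$. Consequently $\sum_k\operatorname{vol}B_k\lesssim\epsilon$, and $|\nabla\Psi|\lesssim1/\epsilon$ on each $B_k$.

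Since $\nabla\Psi$ is injective, $\sum_k\operatorname{vol}\nabla\Psi(B_k)\lesssim\epsilon^{-m}$. A change of variables gives $\operatorname{vol}B_k\cdot\operatorname{vol}\nabla\Psi(B_k)\asymp1$. By the Cauchy–Schwarz inequality, there are $O(\epsilon^{-(m-1)/2})$ balls.

By maximality, the balls $B(u_k,3t)$ cover $(1-\epsilon)\partial\mathbb U$. Each lies in a parallelotope contained in $B(u_k,3/4)\subset\mathbb U$, of diameter $O(\sqrt\epsilon)$.

By Proposition 2, $\mu_I(x,\cdot)$ has a maximizer on $\partial\mathbb U$. For small $c$, multiplying it by $1-\epsilon$ loses at most $\eta/8$ and places it in one of the parallelotopes. Applying Proposition 2 again, $r$-nets of the $(N-1)$-faces of the parallelotopes form a sufficient set. Each parallelotope contributes $O(\eta^{-(N-1)/2})$ points. ∎

If $N\le m$ and $m+N\le n+1$, this exponent is at most $(n-1)/2$, and Theorem 3 shows that the ball attains it.

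## V. Case studies

**Example 1.** Example 2 of [1] has $f=(x_1+x_2,\,-x_1^2/2)$, identity input matrix, $\mathbb U=[-3,3]^2$ and

$$\mathcal C=\{1\le x^\top Qx\le2\},\qquad Q=\begin{pmatrix}0.5&0.1\\0.1&0.3\end{pmatrix}.$$

The run reported there examines more than 5000 cubes, with $\alpha_i(s)=s$. On $\mathcal C$ we have $|f_1|\le\sqrt{60/7}<3$ and $|f_2|\le15/7<3$, so (3) holds for some $\eta>0$. Since $h_1+h_2=1$, the set $Z_{\{1,2\}}$ is empty for $a<1/2$. By Propositions 1 and 2, the four vertices of $\mathbb U$ suffice once the gain is increased.

**Example 2.** The table lists exponents of $1/\eta$ for $m=N=n$. The last three rows are exact worst-case values.

| | $n=2$ | $n=3$ | $n=4$ | $n=6$ |
|---|---|---|---|---|
| One input per cube | 2 | 3 | 4 | 6 |
| One input per boundary cube | 1 | 2 | 3 | 5 |
| Polytope, constant opening | 1/2 | 1 | 3/2 | 5/2 |
| Polytope, transversal | 0 | 1 | 1 | 2 |
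| Ball, transversal | 1/2 | 1 | 5/3 | 11/4 |

For $n=m=4$, two transversal barriers already attain the exponent $5/3>(n-1)/2$ on the ball. The polytope hypothesis in Theorem 1 therefore cannot be dropped.

## VI. Conclusions

We have studied how many input values preserve the compatibility of robustly compatible CBFs when the class $\mathcal K$ functions may be rechosen. Under Assumption 1, with polytopic inputs and opening bounded below, the worst-case number is of order $\eta^{-\min\{(n-1)/2,m,N-1\}}$. Random sampling on the faces of the input set, followed by one pass over the boundary grid, attains the square-root term. For transversal barriers we have obtained the exact exponents for polytopes and for the Euclidean ball.

The exact exponent for curved input sets with non-transversal barriers remains open in general. So does the best trade-off between the number of inputs, the gain and the sampling period.
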